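\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\Rel}{\mathbb{R}}
\newcommand{\Mo}{\mathfrak{M}_{0}}
\newcommand{\Chet}{\mathfrak{C}_{Het}}

\begin{document}

\title{Size Control of Heteroskedasticity Robust Tests:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A heteroskedasticity robust test is valid in finite samples only if its
critical value works for all error variances at once. P\"otscher and
Preinerstorfer showed that, under a simple condition on the design, such
critical values exist, that there is a smallest one, and that the nominal level
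is attained exactly for a specified range of levels. We give a short,
self-contained proof of their complete theorem. It rests on one explicit
inequality, obtained by factoring a polynomial in a single observation, and it
involves no limits of covariance matrices. The same device yields a condition
for size control that is necessary and sufficient for any number of
restrictions.
\end{abstract}

\section{Introduction}

The test statistics of \citet{E67} and \citet{W80} are the standard tool for
inference in a regression whose errors have unknown and unequal variances. With
critical values taken from asymptotic theory they can reject a true hypothesis
far too often; see \citet{MW85} and \citet{CJ87}. For some designs no critical
value repairs this \citep{PP16}. Valid critical values are known in closed form
for certain scalar problems: \citet{BS05} treat the $t$-test in a location
model, and \citet{H25} bounds the tails of a jackknife $t$-ratio by those of the
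Cauchy distribution.

The general result is Theorem 5.1 of \citet{PP23}, a paper we refer to as
PP.\footnote{Numbers of results in PP refer to the version of July 2023.} It
covers any number of restrictions and all the usual weightings of the residuals.
Its proof goes through the theory for general covariance models of
\citet{PP18}. One projects and normalizes the covariance matrices, and
classifies the column spaces of their degenerate limits (Appendix B of PP). One
then uses the geometry of the set on which the covariance estimator is singular
to verify the hypotheses of Proposition 5.12 of \citet{PP18}, drawing on several
further lemmas from that paper and from \citet{PP16}. A last argument identifies
the abstract threshold in that proposition with a computable one (Appendix C of
PP).

Here we prove the whole theorem without any of these steps. The test statistic
is a ratio of homogeneous polynomials, and the condition of PP says that the
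denominator contains the pure power of every variable on which the statistic can
depend. A homogeneous polynomial in independent centered normal variables is
rarely much smaller than one of its pure powers, whatever the variances are.
This gives an explicit bound on the probability that the statistic falls into an
interval. Long intervals yield size control, and short intervals yield exact
size. The proof consists of the algebra in Section \ref{sec:stat} and the three
short arguments in Appendix \ref{app:main}.

The method also shows that existence of size-controlling critical values for the
robust statistic needs only the weaker condition that PP proved to be necessary.
This answers the conjecture in Remark 5.8 of PP in the negative. For a single
restriction a necessary and sufficient condition is due to \citet{PP24}; for
several restrictions the result appears to be new.\footnote{We cite \citet{PP24}
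from memory of its main statement, as its text was not available to us.}

Some ingredients have a history. Bounding the set where a polynomial is small by
looking at its roots is classical; see \citet{C28}, and \citet{CW01} for much
deeper multivariate inequalities. PP already clear denominators with the
adjugate in order to show that level sets are null (their Lemma D.1), and the
passage from null level sets to a smallest critical value is as in Remark 5.10
of \citet{PP18}. A projection bound related to the one in Appendix \ref{app:iff}
occurs, for a different statistic, in the proof of Remark 6.10 of PP. None of
these results is assumed below.

Sections \ref{sec:frame} and \ref{sec:stat} set up the problem, and Section
\ref{sec:intuition} explains the idea. The results are stated in Sections
\ref{sec:main} and \ref{sec:iff} and extended in Section \ref{sec:gen}. Section
\ref{sec:concl} comments on their scope. The proofs are in the appendices.

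\section{Framework}\label{sec:frame}

We keep the setting and notation of PP. The observations are
$\mathbf{Y}=X\beta+\mathbf{U}$, with $X$ a fixed $n\times k$ matrix of rank $k$
and $1\le k<n$. The error vector
$\mathbf{U}=(\mathbf{u}_1,\ldots,\mathbf{u}_n)'$ is $N(0,\sigma^2\Sigma)$, where
$0<\sigma^2<\infty$ and $\Sigma$ belongs to $\Chet$, the set of positive
definite diagonal matrices of trace one. Thus the errors are independent and
have arbitrary positive variances. We write $P_{\mu,\sigma^2\Sigma}$ for the law
of $\mathbf{Y}$ when $X\beta=\mu$.

The null hypothesis is $R\beta=r$, for a $q\times k$ matrix $R$ of rank
$q\ge1$. With $e_1,\ldots,e_n$ the standard basis of $\Rel^n$, put
\[
\Mo=\{X\beta:R\beta=r\},\qquad
\Mo^{lin}=\{X\beta:R\beta=0\},\qquad
I_1=\{i:e_i\notin\Mo^{lin}\}.
\]
The set $I_1$ is nonempty because $k<n$. Let $\hat\beta(y)=(X'X)^{-1}X'y$ and
$\hat u(y)=y-X\hat\beta(y)$, and let $h_{ii}$ be the $i$-th diagonal entry of
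$X(X'X)^{-1}X'$. Finally, let $V=R(X'X)^{-1}X'$, with columns $v_1,\ldots,v_n$.

\section{The test statistics as ratios of polynomials}\label{sec:stat}

Fix weights $d_1,\ldots,d_n>0$, for instance any of the HC0--HC4 weights. The
robust and the uncorrected covariance estimators are the nonnegative definite
matrices
\[
\hat\Omega_{Het}(y)=\sum_{i=1}^n d_i\,\hat u_i^2(y)\,v_iv_i',\qquad
\hat\Omega_{uc}(y)=\frac{\|\hat u(y)\|^2}{n-k}\,R(X'X)^{-1}R'.
\]
Denote by $\mathsf{B}$ the set of $y$ at which $\hat\Omega_{Het}(y)$ is
singular. The corresponding set for $\hat\Omega_{uc}$ is $\spn(X)$. With
$\hat\Omega$ standing for either estimator, define
\[
T(y)=(R\hat\beta(y)-r)'\,\hat\Omega^{-1}(y)\,(R\hat\beta(y)-r)
\]
if $\hat\Omega(y)$ is invertible, and $T(y)=0$ otherwise. This gives the
statistics $T_{Het}$ and $T_{uc}$. The size of the test with critical value $C$
is
\[
s(C)=\sup_{\mu_0\in\Mo}\ \sup_{0<\sigma^2<\infty}\ \sup_{\Sigma\in\Chet}
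P_{\mu_0,\sigma^2\Sigma}(T\ge C).
\]

For $\mu_0\in\Mo$ and $u\in\Rel^n$ we have $R\hat\beta(\mu_0+u)-r=Vu$ and
$\hat u(\mu_0+u)=\hat u(u)$. Set
\[
D(u)=\det\hat\Omega(u)\ge0,\qquad N(u)=(Vu)'\adj(\hat\Omega(u))\,Vu,
\]
where the adjugate of a $1\times1$ matrix is $1$. By Cramer's rule,
\begin{equation}\label{ratio}
T(\mu_0+u)=
\begin{cases}
N(u)/D(u)&\text{if }D(u)>0,\\
0&\text{if }D(u)=0.
\end{cases}
\end{equation}
The entries of $\hat\Omega(u)$ are quadratic forms in $u$, so $N$ and $D$ are
homogeneous polynomials of degree $2q$. They involve only the variables $u_i$
with $i\in I_1$, since $v_i=0$ and $\hat u(e_i)=0$ for $i\notin I_1$.

\section{Some intuition on why the variances do not matter}\label{sec:intuition}

Freeze all errors but the $i$-th. A homogeneous polynomial $p$ with
$p(e_i)\ne0$ becomes a polynomial in $\mathbf{u}_i$. The frozen errors determine
its roots, but its leading coefficient is always $p(e_i)$. For $p(\mathbf{U})$
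to be small compared with its leading term, $\mathbf{u}_i$ must match a root up
to a small \emph{relative} error. That is unlikely, wherever the root lies and
whatever the variance of $\mathbf{u}_i$ is.

Now $T$ can be close to $C$ only if the polynomial $CD-N$ is comparatively
small. Its leading coefficient in $\mathbf{u}_i$ is $D(e_i)(C-T(\mu_0+e_i))$,
provided $D(e_i)>0$. The first factor accounts for the conditions in the next
theorem, and the second for the threshold $C^*$.

\section{Size control results for $T_{Het}$ and $T_{uc}$}\label{sec:main}

The following is Theorem 5.1 of PP, with the two statistics treated
together.\footnote{For $T_{Het}$, PP also list a rank condition, their
Assumption 1, which amounts to $\mathsf{B}\ne\Rel^n$. As they point out, it
follows from (\ref{condHet}).}

\begin{theorem}\label{thm:main}
Suppose either that $T=T_{uc}$ and
\begin{equation}\label{conduc}
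e_i\notin\spn(X)\quad\text{for all }i\in I_1,
\end{equation}
or that $T=T_{Het}$ and
\begin{equation}\label{condHet}
e_i\notin\mathsf{B}\quad\text{for all }i\in I_1.
\end{equation}
For $\mu_0\in\Mo$ put
\[
C^*=\max_{i\in I_1}T(\mu_0+e_i),\qquad
\alpha^*=\sup_{C>C^*}\ \sup_{\Sigma\in\Chet}P_{\mu_0,\Sigma}(T\ge C).
\]

(a) For each $\alpha\in(0,1)$, some real $C$ satisfies $s(C)\le\alpha$.

(b) The numbers $C^*$ and $\alpha^*$ are the same for all $\mu_0\in\Mo$, and
$\alpha^*>0$. For each $\alpha\in(0,\alpha^*]\cap(0,1)$, some real $C$ satisfies
$s(C)=\alpha$.

(c) For each $\alpha\in(0,1)$, the set $\{C:s(C)\le\alpha\}$ has a least element
$C_\Diamond(\alpha)$. If $\{C:s(C)=\alpha\}$ is nonempty, then
$C_\Diamond(\alpha)$ is its least element too.
\end{theorem}

In both cases the hypothesis says that $D(e_i)>0$ for all $i\in I_1$. Every
monomial occurring in $N$ is at most $\max_{i\in I_1}u_i^{2q}$ in absolute
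value. Hence there is a constant $a>0$, depending only on $X$, $R$ and the
weights, such that
\begin{equation}\label{a}
N(u)\le a\max_{i\in I_1}D(e_i)\,u_i^{2q}\qquad\text{for all }u\in\Rel^n.
\end{equation}
One may take the sum of the absolute values of the coefficients of $N$, divided
by $\min_{i\in I_1}D(e_i)$. We derive the theorem from the following inequality.

\begin{proposition}\label{prop:key}
Under the hypothesis of Theorem \ref{thm:main}, let $0<C_1<C_2$ and $C_2>C^*$.
Then, for all $\mu_0\in\Mo$, $0<\sigma^2<\infty$ and $\Sigma\in\Chet$,
\begin{equation}\label{key}
P_{\mu_0,\sigma^2\Sigma}(C_1\le T\le C_2)\le
2qn\left(\frac{a}{C_1}\cdot\frac{C_2-C_1}{C_2-C^*}\right)^{1/(2q)}.
\end{equation}
\end{proposition}

\section{A necessary and sufficient condition for size control of $T_{Het}$}
\label{sec:iff}

This section is not needed for Theorem \ref{thm:main}. Condition
(\ref{condHet}) implies (\ref{conduc}), because $\spn(X)\subseteq\mathsf{B}$,
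but the converse fails. PP establish size control in some cases between the two
conditions by separate arguments (their Examples 5.5, 5.6 and C.1), among them
the comparison of three or more group means. They conjecture that in other such
cases size control is impossible. The next result shows that it is always
possible. Part (b) is Proposition 5.7(b) of PP and is included for completeness.

\begin{theorem}\label{thm:iff}
Let $T=T_{Het}$, with $q\ge1$ arbitrary, and suppose $\mathsf{B}\ne\Rel^n$.

(a) If (\ref{conduc}) holds, then for all $C>0$
\begin{equation}\label{tail}
s(C)\le n\sqrt{\kappa/C},\qquad\text{where }\
\kappa=\sum_{i\in I_1}\frac{1}{d_i(1-h_{ii})^2}<\infty .
\end{equation}
Moreover, Parts (a) and (c) of Theorem \ref{thm:main} remain true.

(b) If (\ref{conduc}) fails, then $s(C)=1$ for all real $C$.
\end{theorem}

The order $C^{-1/2}$ in (\ref{tail}) cannot be improved in general. In a
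location model with two observations of equal variance, $T_{Het}$ is a multiple
of a squared Cauchy variable under the null hypothesis.

\section{Generalizations}\label{sec:gen}

\subsection{Test statistics using restricted residuals}

Theorem 6.4 of PP concerns the statistics $\tilde T_{Het}$ and $\tilde T_{uc}$.
In these the residual vector at $\mu_0+u$ is the orthogonal projection of $u$
onto $(\Mo^{lin})^\perp$, and $n-k$ is replaced by $n-k+q$. This residual is
again linear in $u$ and vanishes at $u=e_i$ for $i\notin I_1$. So
(\ref{ratio}) holds with new polynomials $N$ and $D$ of the same kind.

For $\tilde T_{Het}$, the hypotheses of that theorem say that $D(e_i)>0$ for
$i\in I_1$ and that $N/D$ is not constant on $\{D>0\}$. For $\tilde T_{uc}$ both
hold automatically: $D>0$ off $\Mo^{lin}$, while $N$ vanishes on $\spn(X)^\perp$
and is positive on $\spn(X)\setminus\Mo^{lin}$. Nonconstancy implies that
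$D\cdot(N-CD)$ is a nonzero polynomial for every $C$. If this observation
replaces the first paragraph of the proof of Theorem \ref{thm:main}(b), Appendix
\ref{app:main} gives all conclusions of Theorem \ref{thm:main} except
$\alpha^*>0$. That is the assertion of Theorem 6.4 of PP.

\subsection{Non-Gaussian errors}

Suppose the errors are independent, with densities satisfying $|x|f_i(x)\le1$.
This holds whenever $f_i$ is nondecreasing on $(-\infty,0)$ and nonincreasing on
$(0,\infty)$, so neither symmetry nor moments are required. The probability in
(\ref{onedim}) below is then at most
$\log\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon$ for $\varepsilon<1/2$,
and trivially at most $4\varepsilon$ otherwise. Normality enters (\ref{key}) and
(\ref{tail}) only through (\ref{onedim}). Both bounds therefore hold uniformly
over this class of distributions once their right-hand sides are multiplied by
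$4$.

\section{Conclusion}\label{sec:concl}

Under heteroskedasticity of unknown form, size control and exact size both
follow from varying one observation at a time. The argument relies on
independent errors, so it does not replace the theory of \citet{PP18} for
correlated ones. Our explicit bounds are also crude, and in applications
$C_\Diamond(\alpha)$ should still be computed numerically as described in PP.

\appendix

\section{Appendix: Proofs for Section \ref{sec:main}}\label{app:main}

\begin{lemma}\label{lem}
Let $p$ be a real homogeneous polynomial of degree $m\ge1$ on $\Rel^n$, and let
$i$ satisfy $p(e_i)\ne0$. Then, for all $\varepsilon>0$ and all error variances,
\[
\Pr\bigl(|p(\mathbf{U})|\le\varepsilon^m\,|p(e_i)|\,|\mathbf{u}_i|^m\bigr)
\le m\varepsilon .
\]
\end{lemma}

\noindent\textbf{Proof:} Condition on the $\mathbf{u}_j$ with $j\ne i$. By
independence this leaves the law of $\mathbf{u}_i$ unchanged. The coefficient of
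$u_i^m$ in $p$ is $p(e_i)$, so
$p(\mathbf{U})=p(e_i)\prod_{l=1}^m(\mathbf{u}_i-z_l)$ with complex numbers $z_l$
that are now fixed. On the event in question,
$|\mathbf{u}_i-\operatorname{Re}z_l|\le|\mathbf{u}_i-z_l|\le\varepsilon|\mathbf{u}_i|$
for at least one $l$. It thus suffices to show that
\begin{equation}\label{onedim}
\Pr(|\mathbf{u}_i-\rho|\le\varepsilon|\mathbf{u}_i|)\le\varepsilon
\qquad\text{for all }\rho\in\Rel.
\end{equation}
This is clear if $\varepsilon\ge1$ or $\rho=0$. Otherwise, by symmetry and
scaling, we may take $\rho>0$ and $\mathbf{u}_i$ standard normal. The event is
then $\rho/(1+\varepsilon)\le\mathbf{u}_i\le\rho/(1-\varepsilon)$. Its
probability is at most $1/2$, which settles the case $\varepsilon\ge1/2$. The
standard normal density satisfies $x\phi(x)\le\phi(1)<1/4$, so for
$\varepsilon<1/2$ the probability is at most
\[
\frac14\log\frac{1+\varepsilon}{1-\varepsilon}
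\le\frac{\varepsilon}{2(1-\varepsilon)}\le\varepsilon .\qquad\blacksquare
\]

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:key}:} Let $p=C_2D-N$, and write
the right-hand side of (\ref{key}) as $2qn\varepsilon$. By (\ref{ratio}),
\[
p(e_i)\ge(C_2-C^*)D(e_i)>0\qquad\text{for }i\in I_1.
\]
If $C_1\le T(\mu_0+u)\le C_2$, then $D(u)>0$ because $C_1>0$, and so
$C_1D(u)\le N(u)\le C_2D(u)$. Together with (\ref{a}) and the previous display,
this gives
\[
0\le p(u)\le(C_2-C_1)D(u)\le\frac{C_2-C_1}{C_1}\,N(u)
\le\varepsilon^{2q}\max_{i\in I_1}p(e_i)\,u_i^{2q}.
\]
Apply Lemma \ref{lem} with $m=2q$ to each $i\in I_1$ and add the probabilities.
$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}:} The right-hand side of
(\ref{ratio}) is free of $\mu_0$ and is unchanged when $u$ is rescaled. Hence
$C^*$ does not depend on $\mu_0$, and
$s(C)=\sup_{\Sigma\in\Chet}P_{\mu_0,\Sigma}(T\ge C)$ for each $\mu_0\in\Mo$. In
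particular $\alpha^*=\sup_{C>C^*}s(C)$ does not depend on $\mu_0$.

(a) Letting $C_2\to\infty$ in (\ref{key}) gives $s(C)\le2qn(a/C)^{1/(2q)}$ for
$C>0$. Thus $s(C)\to0$ as $C\to\infty$.

(b) Choose $b\in\Rel^n$ with $D(b)>0$, and $w=X\gamma$ with $R\gamma\ne0$. The
matrix $\hat\Omega(b+tw)=\hat\Omega(b)$ is positive definite and
$V(b+tw)=Vb+tR\gamma$, so $T(\mu_0+b+tw)\to\infty$ as $t\to\infty$. For every
real $C$ the open set $\{D>0,\ N>CD\}$ is therefore nonempty. It follows that
$s(C)>0$, whence $\alpha^*>0$, and that $D\cdot(N-CD)$ is a nonzero polynomial.

The zero set of this polynomial is Lebesgue null and contains
$\{u:T(\mu_0+u)=C\}$. Consequently
\begin{equation}\label{right}
s(C)=\sup_{\Sigma}P_{\mu_0,\Sigma}(T>C)
=\sup_{\Sigma}\ \sup_{c>C}P_{\mu_0,\Sigma}(T\ge c)=\sup_{c>C}s(c).
\end{equation}
So the nonincreasing function $s$ is right-continuous, and $s(C^*)=\alpha^*$.

For $C_2>C_1>C^*\ge0$, the difference $s(C_1)-s(C_2)$ lies between zero and the
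right-hand side of (\ref{key}). Hence $s$ is continuous at every $C>C^*$. Its
restriction to $[C^*,\infty)$ is thus continuous, starts at $\alpha^*$, and
tends to zero. It takes every value in $(0,\alpha^*]$.

(c) The set $\{C:s(C)\le\alpha\}$ is nonempty by (a), and it is bounded below
because $s(C)=1$ for $C\le0$. By (\ref{right}) it contains its infimum
$C_\Diamond(\alpha)$. If $s(C)=\alpha$, then $C_\Diamond(\alpha)\le C$, and so
$\alpha=s(C)\le s(C_\Diamond(\alpha))\le\alpha$. $\blacksquare$

\section{Appendix: Proofs for Section \ref{sec:iff}}\label{app:iff}

\noindent\textbf{Proof of Theorem \ref{thm:iff}:} (a) Let $u$ satisfy
$\hat u_i(u)\ne0$ for all $i\in I_1$. Let $A$ be the matrix with columns
$\sqrt{d_i}\,\hat u_i(u)\,v_i$, and $x$ the vector with entries
$u_i/(\sqrt{d_i}\,\hat u_i(u))$, both indexed by $i\in I_1$. Since $v_i=0$ for
$i\notin I_1$, we have $\hat\Omega_{Het}(u)=AA'$ and $Vu=Ax$. If $AA'$ is
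invertible, then $A'(AA')^{-1}A$ is an orthogonal projection and
$T_{Het}(\mu_0+u)=x'A'(AA')^{-1}Ax$. If not, $T_{Het}(\mu_0+u)=0$. In either case
\begin{equation}\label{proj}
T_{Het}(\mu_0+u)\le\|x\|^2=\sum_{i\in I_1}\frac{u_i^2}{d_i\,\hat u_i^2(u)} .
\end{equation}
By (\ref{conduc}), $\hat u_i(e_i)=1-h_{ii}=\|\hat u(e_i)\|^2>0$ for $i\in I_1$.
Apply Lemma \ref{lem} with $m=1$ to the linear forms $\hat u_i$. Outside an
event of probability at most $n\varepsilon$,
\[
|\hat u_i(\mathbf{U})|>\varepsilon(1-h_{ii})|\mathbf{u}_i|
\qquad\text{for all }i\in I_1,
\]
and then $T_{Het}(\mu_0+\mathbf{U})<\kappa/\varepsilon^2$ by (\ref{proj}). The
choice $\varepsilon=\sqrt{\kappa/C}$ gives (\ref{tail}), and hence Part (a) of
Theorem \ref{thm:main}. The derivation of (\ref{right}) needed only a point $b$
with $D(b)>0$, which exists because $\mathsf{B}\ne\Rel^n$. So Part (c) follows
as before.

(b) Take $i\in I_1$ with $e_i\in\spn(X)$. Then $\hat u(e_i)=0$ and $v_i\ne0$.
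Let $\mathbf{Z}=(\mathbf{z}_1,\ldots,\mathbf{z}_n)'$ be standard normal. For
$t>0$ the vector $\mathbf{U}_t=\mathbf{Z}+t\,\mathbf{z}_ie_i$ is an admissible
error vector. The matrix
$\hat\Omega_{Het}(\mathbf{U}_t)=\hat\Omega_{Het}(\mathbf{Z})$ is almost surely
positive definite, because $D$ is a nonzero polynomial. Since
$V\mathbf{U}_t=V\mathbf{Z}+t\,\mathbf{z}_iv_i$, we get
$T_{Het}(\mu_0+\mathbf{U}_t)\to\infty$ almost surely as $t\to\infty$. Hence
$s(C)=1$ for all $C$. $\blacksquare$

\end{document}
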